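\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathsf{E}}
\def\T{\mathsf{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\covol}{covol}

\begin{document}

\title{On asymptotically optimal precoding in linear vector Gaussian channels: sphere packings and spherical designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payar\'o and Palomar left open the right singular vectors of the optimal linear precoder for non-Gaussian inputs. We solve several asymptotic versions of this problem for real channels with i.i.d.\ streams. For $m$ streams of $M$-PAM over any fixed channel of rank $n<m$, we find the exact asymptotics, as $M\to\infty$, of the largest minimum distance, which governs the mutual information at high SNR. The constant lies between the lattice packing and the sphere packing constants of $\R^n$, so it is explicit for $n=1,2,3,8,24$. In these dimensions $n$ streams take almost all the power, and the others supply the coding gain of the densest packing. When $m$ does not exceed the rank, and both the eigenvalue spread and the SNR of the weakest of the $m$ modes grow, maximizing the mutual information reduces to choosing the best lattice of a given covolume. Finally, at any fixed SNR and for any non-Gaussian input with finite moments, we find the exact order and constant of the gap to capacity as $m\to\infty$. The optimal right singular vectors then approach an ellipsoidal version of a spherical design.
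\end{abstract}

\section{Introduction}

With Gaussian inputs, the best linear precoder for a known channel diagonalizes it and allocates power by waterfilling. With a discrete constellation, the best diagonal precoder is given by mercury/waterfilling \cite{lozano}, but mixing the streams can do better \cite{perez}.

In \cite{payaro}, Payar\'o and Palomar identified the left singular vectors of the optimal precoder and characterized its singular values for given right singular vectors. The right singular vectors themselves remained open. At high SNR the problem is to maximize the minimum distance, and they proved that this is NP-hard for an unstructured set of difference vectors. This does not say what the optimum is for PAM or QAM.

Later work produced iterative algorithms \cite{xiao}, precoders that pair the eigenmodes \cite{mohammed}, and randomly rotated precoders \cite{liu}. The minimum distance problem was solved for two streams with small constellations in \cite{collin}. For invertible channels and infinite lattice inputs, Bergman and Ottersten \cite{bergman} proposed to form the densest lattice at the receiver, on the basis of a determinant bound. Kapetanovi\'c et al.\ \cite{kapetanovic} proved that the optimal received lattice is perfect, and that it is not always the densest one. That lattice model does not apply when the streams outnumber the usable eigenmodes, because the minimum distance of an infinite constellation is then zero. We are not aware of a sharp result for general channels in this case.

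This paper makes the following contributions, all for a real channel and i.i.d.\ streams.
\begin{enumerate}
\item For a fixed number of $M$-PAM streams and $M\to\infty$, we determine the largest minimum distance up to a factor $1+o(1)$, in terms of a packing constant (Theorem~\ref{thm:main}). The result covers every fixed channel of rank below the number of streams. It also covers increasingly ill-conditioned channels with no eigenvalue near a certain water level. With $1$, $2$, $3$, $8$ or $24$ active modes, the constant is explicit and we describe the limiting right singular vectors.

\item For a fixed channel, fixed $M$ and a growing number of streams, we give an explicit precoder. For the same five ranks it is asymptotically optimal within a factor $M^2/(M^2-1)$ in power, which is $0.07$~dB for 64-QAM (Theorem~\ref{thm:fixedM}).

\item For increasingly ill-conditioned channels in which all the modes have growing SNR, we express the optimal mutual information through an optimization over lattices of a given covolume (Theorem~\ref{thm:lattice}).

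\item For a fixed channel and SNR, any non-Gaussian input with finite moments, and a growing number of streams, we find the leading term of the gap to capacity and the conditions that optimal right singular vectors satisfy (Theorem~\ref{thm:design}).
\end{enumerate}

Several ideas are borrowed. Bounding short integer vectors by slicing a cube goes back to Vaaler \cite{vaaler} and to Bombieri and Vaaler \cite{bombieri}. Schinzel \cite{schinzel} expressed a sharp constant in Siegel's lemma through critical determinants of sections of the cube. Our explicit precoder uses the lifting device of Sloane, Vaishampayan and Costa \cite{sloane}. That superposing many streams approaches capacity is known from \cite{duan}, and the entropy expansion behind the direct part of Theorem~\ref{thm:design} is due to Bobkov, Chistyakov and G\"otze \cite{bobkov}.

\emph{Formalism:} Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the spectral norm for matrices. The open unit ball of $\R^n$ is $B_n$. Discrete and differential entropies are written $\mathsf{H}$ and $\mathsf{h}$. Lattices have full rank. A lattice is \emph{admissible} for an open symmetric convex set $K$ if it meets $K$ only at the origin. The \emph{critical determinant} $\Delta(K)$ is the infimum of the covolumes of the admissible lattices.

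\section{Signal model}

The channel output is
\begin{equation}
y=HPs+z,
\end{equation}
where $H\ne0$ and $P$ are real matrices, $z$ is standard Gaussian, and $s\in\R^m$ has i.i.d.\ entries of zero mean and unit variance. Let $h_1\ge\dots\ge h_m$ be the $m$ largest eigenvalues of $H^\T H$, with zeros appended if necessary, and set $h_{m+1}=0$. The matrix $U_n$ contains orthonormal eigenvectors for $h_1,\dots,h_n$.

For $M$-PAM, $s_i=(x_i-\frac{M-1}{2})/\sigma$, where $x_i$ is uniform on $\{0,\dots,M-1\}$ and $\sigma^2=(M^2-1)/12$. Square $M^2$-QAM with real-linear precoding is covered by doubling the dimensions. A \emph{difference vector} is a nonzero $e\in\Z^m$ with $\|e\|_\infty<M$. The squared minimum distance $d(P)$ is the minimum of $\|HPe\|^2/\sigma^2$ over the difference vectors.

\section{Problem definition and geometric tools}

We study the values of the two programs of \cite{payaro},
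\begin{equation}
I^\star=\max_{\Tr(PP^\T)\le\rho}I(s;y),\qquad
d^\star=\max_{\Tr(PP^\T)\le\rho}d(P).
\end{equation}
Both objectives depend on $P$ only through $P^\T H^\T HP$. By \cite[Prop.~1 and its proof]{payaro}, this matrix can be preserved, with no increase in power, by an \emph{aligned} precoder, whose equivalent model is
\begin{equation}
y'=\diag\big(\sqrt{h_jp_j}\big)V^\T s+z,\qquad \sum\nolimits_jp_j\le\rho .
\end{equation}
The orthogonal $m\times m$ matrix $V$ holds the right singular vectors. Both objectives are nondecreasing in each $p_j$.

For PAM the two programs are linked by the standard pairwise bounds
\[
M^{-m}(\log2)\Pr\big\{N(0,1)\ge\tfrac12\sqrt{d(P)}\big\}\le m\log M-I(s;y)\le2M^me^{-d(P)/8}.
\]
Hence, for fixed $H$, $M$, $m$ and $\rho\to\infty$, we have $-\log(m\log M-I^\star)\sim d^\star/8$, and the maximizers of the mutual information satisfy $d(P)/d^\star\to1$.

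Let $\gamma_n=\Delta(B_n)^{-2/n}$ be Hermite's constant. Let $\bar\gamma_n=4(\delta_n/\vol B_n)^{2/n}$, where $\delta_n$ is the largest density of a packing of equal balls in $\R^n$. Then $\gamma_n\le\bar\gamma_n$. Equality holds for $n=1,2,3,8,24$, with values $1,\ 2/\sqrt3,\ 2^{1/3},\ 2,\ 4$ \cite{conway,hales,viazovska,ckmrv}.

\begin{dfn}
For $1\le n\le m$, split an orthogonal $m\times m$ matrix as $V=[V_1\ V_2]$, where $V_1$ has $n$ columns. Let $t_i$ be the squared norm of the $i$-th row of $V_1$, and put
\[
S_V=\{u\in\R^{m-n}:\|V_2u\|_\infty<1\},\qquad
\gamma_{n,m}=\sup_V\Delta(B_n\times S_V)^{-2/n}.
\]
\end{dfn}

The set $S_V$ is a central section of a cube. For $n=m$ it is a point, and $\gamma_{m,m}=\gamma_m$.

\begin{lem}\label{lem:slice}
We have $\gamma_n\le\gamma_{n,m}\le\bar\gamma_n$. Moreover, there is a continuous function $w>1$ on $(0,1)$ such that, whenever $0<t_i<1$,
\begin{equation}\label{eq:strict}
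\Delta(B_n\times S_V)^{-2/n}\le\bar\gamma_n\,w(t_i)^{-2/n}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We may assume $n<m$. If $L$ is admissible for $B_n$, then $L\times\Z^{m-n}$ is admissible for $B_n\times S_I$. This gives the lower bound.

Now let $L$ be admissible for $B_n\times S_V$. The translates of $\frac12(B_n\times S_V)$ by $L$ are disjoint, and they meet each slice $\R^n\times\{u\}$ in a packing of balls of radius $1/2$. Such packings cover at most a fraction $\delta_n+o(1)$ of a large cube, uniformly in the packing. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
2^{-n}(\vol B_n)\,\omega/\covol L\le\delta_n,\qquad \omega=2^{n-m}\vol S_V .
\end{equation}

It remains to bound $\omega$ from below, which we do by Vaaler's Gaussian comparison \cite{vaaler}. For $\zeta$ uniform on $[-\frac12,\frac12]^m$, $\omega$ is the density of $V_1^\T\zeta$ at the origin, so
\[
\omega=\lim_{\eps\to0}\eps^{-n}\,\E\exp\big(-\pi\|V_1^\T\zeta\|^2/\eps^2\big).
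\]
Any even function $f\ge0$ that is nonincreasing on $[0,\infty)$ satisfies
\begin{equation}\label{eq:peak}
\int_{-1/2}^{1/2}f-\int fe^{-\pi u^2}=\int\big(f(u)-f(\tfrac12)\big)\big(1_{\{|u|\le1/2\}}-e^{-\pi u^2}\big)du\ge0 .
\end{equation}
Replace the coordinates of $\zeta$, one at a time, by Gaussian variables of density $e^{-\pi u^2}$. Marginals of even log-concave functions are even and log-concave, so by \eqref{eq:peak} no replacement increases the expectation.

Replacing all the coordinates gives $\omega\ge1$. Replacing all but the $i$-th gives $\omega\ge w(t_i)$, where
\[
w(t)=(1-t)^{-1/2}\int_{-1/2}^{1/2}e^{-\pi tu^2/(1-t)}du .
\]
This integrand is strictly decreasing in $|u|$, so \eqref{eq:peak} is strict for it and $w(t)>1$. Substituting in \eqref{eq:fubini} completes the proof.
\end{IEEEproof}

The next lemma says that a small change of the precoder, amplified by an ill-conditioned channel, can produce nearly any lattice.

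\begin{lem}\label{lem:mix}
Fix $m\ge2$, a lattice $L_0\subset\R^m$ and $0<\eps<1$. If the condition number of an invertible matrix $A$ is large enough, there are matrices $G,G'$ with $\|G-I\|<\eps$, $\|G'-I\|<\eps$ and
\[
AG\Z^m=\big(|\det A|/\covol L_0\big)^{1/m}G'L_0 .
\]
\end{lem}
\begin{IEEEproof}
After scaling, and changing the sign of a column of $A$ if necessary, we may assume $\det A=\covol L_0=1$. The space of lattices of covolume one carries an $SL_m(\R)$-invariant probability measure $\nu$ that is positive on nonempty open sets. By the Howe--Moore theorem \cite{howe}, $\nu(A\mathcal U\cap\mathcal V)\to\nu(\mathcal U)\nu(\mathcal V)$ for measurable $\mathcal U,\mathcal V$ as $A$ leaves every compact subset of $SL_m(\R)$. Apply this to the open sets $\mathcal U=\{G\Z^m\}$ and $\mathcal V=\{G'L_0\}$, where $G,G'\in SL_m(\R)$ range within distance $\eps$ of $I$.
\end{IEEEproof}

\section{High SNR regime}

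In this section the input is $M$-PAM. Define the water level $\theta$ by
\[
\frac12\sum_{j=1}^m\log^+(h_j/\theta)=m\log M ,
\]
and let $n$ be the number of \emph{active} modes, those with $h_j>\theta$. We also introduce a reference distance $d_0$. Explicitly,
\begin{equation}\label{eq:theta}
\theta=(h_1\cdots h_n)^{1/n}M^{-2m/n},\qquad
d_0=\frac{\rho\theta M^2}{n\sigma^2}=\frac{12\rho\theta}{n}\cdot\frac{M^2}{M^2-1}.
\end{equation}

\subsection{A bound for every precoder}

\begin{lem}\label{lem:conv}
Let $P$ be aligned, and let $c,\eps>0$ satisfy
\[
c\le\frac{d(P)}{d_0}-\frac{mnh_{n+1}}{\theta},\qquad
\eta:=\Big(\frac{c\theta}{\eps h_n}\Big)^{1/2}<1 .
\]
Then
\begin{equation}\label{eq:conv}
c\le(1-\eta)^{-2(m-n)/n}\,\Delta(B_n\times S_V)^{-2/n}\prod_{j=1}^n\Big(\eps+\frac{np_j}{\rho}\Big)^{1/n}.
\end{equation}
\end{lem}
\begin{IEEEproof}
For a difference vector $e$, the inactive modes contribute at most $h_{n+1}\rho mM^2/\sigma^2=d_0mnh_{n+1}/\theta$ to $\|HPe\|^2/\sigma^2$. Let $\Lambda$ be the $n\times n$ diagonal matrix with entries $\sqrt{h_j(p_j+\eps\rho/n)}/\sigma$. Then
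\begin{equation}\label{eq:sep}
\|\Lambda V_1^\T e\|^2\ge cd_0\quad\text{for every difference vector }e,
\end{equation}
and each diagonal entry of $\Lambda$ is at least $\sqrt{cd_0}/(\eta M)$. Consider the lattice
\[
L=\Big\{\Big(\frac{\Lambda V_1^\T x}{\sqrt{cd_0}},\ \frac{V_2^\T x}{(1-\eta)M}\Big):x\in\Z^m\Big\}.
\]

Suppose that the point indexed by $x$ lies in $B_n\times S_V$. Then $\|V_1V_1^\T x\|_\infty\le\|V_1^\T x\|<\eta M$ and $\|V_2V_2^\T x\|_\infty<(1-\eta)M$. Hence $\|x\|_\infty<M$, and \eqref{eq:sep} forces $x=0$. Thus $L$ is admissible, and $\covol L\ge\Delta(B_n\times S_V)$. By \eqref{eq:theta},
\[
(\covol L)^{2/n}=c^{-1}(1-\eta)^{-2(m-n)/n}\prod_{j=1}^n(\eps+np_j/\rho)^{1/n},
\]
which gives \eqref{eq:conv}.
\end{IEEEproof}

\subsection{Large constellations}

\begin{thm}\label{thm:main}
Fix $1\le n\le m$, and consider a sequence of pairs $(H,M)$ such that
\begin{equation}\label{eq:regime}
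h_n/\theta\to\infty,\qquad h_{n+1}/\theta\to0,\qquad h_m/h_1\to0 .
\end{equation}
This holds, in particular, when $H$ is fixed with rank $n<m$ and $M\to\infty$. Then
\begin{equation}\label{eq:main}
d^\star=(1+o(1))\,12\,\gamma_{n,m}\,\frac{\rho}{n}\,(h_1\cdots h_n)^{1/n}M^{-2m/n}.
\end{equation}
Every sequence of aligned precoders with $d(P)/d^\star\to1$ has $p_j/\rho\to1/n$ for $j\le n$.

If $\gamma_n=\bar\gamma_n$, as for $n=1,2,3,8,24$, then $\gamma_{n,m}=\gamma_n$, and every such sequence also has $t_i(1-t_i)\to0$ for all $i$. In that case $n$ streams receive power $\rho/n+o(\rho)$ each, and the other $m-n$ receive $o(\rho)$.
\end{thm}
\begin{IEEEproof}
Since $h_n/\theta\le M^{2m/n}$, condition \eqref{eq:regime} forces $M\to\infty$. So \eqref{eq:main} is equivalent to $d^\star/d_0\to\gamma_{n,m}$.

\emph{Upper bound.} Take aligned precoders, and a subsequence along which $d(P)/d_0\to c_\infty\in(0,\infty]$. For fixed $0<c<c_\infty$ and $\eps>0$, Lemma~\ref{lem:conv} eventually applies, with $\eta\to0$. Let $c\uparrow c_\infty$ and $\eps\to0$. Since $np_j/\rho\le n$, and the factor involving $\Delta$ is at most $\bar\gamma_n$, we obtain
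\begin{equation}\label{eq:liminf}
c_\infty\le\liminf\ \Delta(B_n\times S_V)^{-2/n}\prod_{j=1}^n(np_j/\rho)^{1/n}.
\end{equation}
By the inequality of arithmetic and geometric means, $c_\infty\le\gamma_{n,m}$.

\emph{Lower bound.} Fix $V$ and $\delta>0$. The norm $N(u_1,u_2)=\max\{\|u_1\|,\|V_2u_2\|_\infty\}$ has open unit ball $B_n\times S_V$. Choose a lattice $L_0$ such that $N\ge1+\delta$ on its nonzero points and
\[
\covol L_0\le(1+2\delta)^m\Delta(B_n\times S_V).
\]
Put $c=(\covol L_0)^{-2/n}$ and
\[
A=\frac1M\begin{bmatrix}\diag\big(\sqrt{h_j/(c\theta)}\big)_{j\le n}V_1^\T\\[2pt] V_2^\T\end{bmatrix}.
\]
By \eqref{eq:theta}, $|\det A|=\covol L_0$. The condition number of $A$ tends to infinity, by the first condition in \eqref{eq:regime} if $n<m$ and by the third if $n=m$.

Take $G,G'$ from Lemma~\ref{lem:mix}, with $\eps<\delta/(4\sqrt m)$ so small that $N\ge1+\delta/2$ on the nonzero points of $G'L_0=AG\Z^m$. The precoder
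\[
P=\sqrt{\rho/n}\;U_nV_1^\T G
\]
has power at most $(1+\eps)^2\rho$. For a difference vector $e$, write $AGe=(u_1,u_2)$, so that $\|HPe\|^2/\sigma^2=cd_0\|u_1\|^2$.

Suppose that $\|u_1\|\le1$. Then $\|V_1^\T Ge\|\le M\sqrt{c\theta/h_n}=o(M)$, and therefore
\[
\|V_2u_2\|_\infty=\frac{\|Ge-V_1V_1^\T Ge\|_\infty}{M}\le1+\eps\sqrt m+o(1)<1+\frac\delta2 ,
\]
uniformly in $e$. This contradicts $N(AGe)\ge1+\delta/2$. Hence $d(P)\ge cd_0$ eventually. After rescaling the power, $d^\star\ge cd_0/(1+\eps)^2$. Letting $\delta\to0$ and optimizing over $V$ proves \eqref{eq:main}.

\emph{Structure.} If $d(P)/d^\star\to1$, then \eqref{eq:liminf} holds with $c_\infty=\gamma_{n,m}$ along every subsequence. The product in \eqref{eq:liminf} therefore tends to one, which forces $np_j/\rho\to1$ for $j\le n$.

If $\gamma_n=\bar\gamma_n$, Lemma~\ref{lem:slice} gives $\gamma_{n,m}=\bar\gamma_n$, and \eqref{eq:strict} rules out any limit point of $t_i$ in $(0,1)$. Finally, $\sum_it_i=n$, and stream $i$ has power $\sum_jp_jV_{ij}^2=\rho t_i/n+o(\rho)$.
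\end{IEEEproof}

\begin{rem}
For $H=I_n$ and $m=n$, unit difference vectors show that $d^\star=d_0$, so precoding gives no coding gain. With one more stream and large $M$, the ratio $d^\star/d_0$ tends to $2$ for $n=8$ and to $4$ for $n=24$. These are the full gains of the $E_8$ and Leech lattices. For $n=4,\dots,7$, the bounds of \cite{cohn} determine $\gamma_{n,m}$ to within $0.22$~dB.
\end{rem}

\begin{rem}
The case $n=m$ shows that the determinant bound behind \cite{bergman} becomes tight in every dimension as the eigenvalue spread grows, although the densest lattice is not always optimal at a finite spread \cite{kapetanovic}. It also shows that a general solution of the minimum distance problem for PAM would determine all of Hermite's constants.
\end{rem}

\subsection{A fixed constellation and many streams}

Lemma~\ref{lem:mix} is not constructive. The next result uses an explicit precoder, and it does not require a large constellation.

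\begin{thm}\label{thm:fixedM}
Fix $M\ge2$ and a channel of rank $n$. As $m\to\infty$,
\[
\gamma_n-o(1)\le\frac{n\,M^{2m/n}\,d^\star}{12\rho\,(h_1\cdots h_n)^{1/n}}\le\frac{M^2}{M^2-1}\,\bar\gamma_n+o(1).
\]
\end{thm}
\begin{IEEEproof}
For large $m$ all $n$ modes are active, $h_{n+1}=0$, and $\theta$ decays exponentially in $m$. Thus $m\eta\to0$ in Lemma~\ref{lem:conv} for fixed $c$ and $\eps$. The upper bound follows from \eqref{eq:conv} and Lemma~\ref{lem:slice}.

For the lower bound we may take $H=\diag(\sqrt{h_1},\dots,\sqrt{h_n})$. Let $F\Z^n$ be a lattice of covolume one and squared minimum distance $\gamma_n$. By the RQ decomposition there is an orthogonal $O$ such that
\[
R=F^{-1}HO/(\det H)^{1/n}
\]
is upper triangular with positive diagonal. Then $\det R=1$. Fix $\delta>0$, and put $a=\lfloor m/(2n)\rfloor$, $b=m-na$ and $\ell=(1+\delta)M^{b/n}$.

Following \cite{sloane}, form an integer matrix $T$ by rounding $\ell R$ and placing ones on the first subdiagonal. Then $\det T=(1+o(1))\ell^n\ge M^b$ for large $m$. Write $f_1,\dots,f_n$ for the standard basis. For $i<n$, column $i$ of $T$ expresses $f_{i+1}$ through $f_1,\dots,f_i$ modulo $T\Z^n$. Hence $f_1$ generates $\Z^n/T\Z^n$ and has order $\det T$.

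Let the integer matrix $J$ have the following $m$ columns:
\begin{itemize}
\item the vectors $M^iTf_j$, for $0\le i<a$ and $1\le j\le n$;
\item the representatives in $T[0,1)^n$ of $M^if_1$ modulo $T\Z^n$, for $0\le i<b$.
\end{itemize}
A sum $\sum_{i<b}e_iM^i$ with integers $|e_i|<M$ has absolute value below $M^b$, and it vanishes only if every $e_i$ does. So if $Je=0$ with $\|e\|_\infty<M$, reduction modulo $T\Z^n$ shows that the entries of $e$ in the second group vanish. Those in the first group then vanish because $T$ is invertible. It follows that $P=\sigma H^{-1}FJ$ has $d(P)\ge\gamma_n$.

The matrix $H^{-1}FT$ differs from $\ell O/(\det H)^{1/n}$ by a bounded matrix, and $\sigma^2\sum_{i<a}M^{2i}\le M^{2a}/12$. The first group therefore has power at most
\[
(1+o(1))\frac{n\ell^2M^{2a}}{12(h_1\cdots h_n)^{1/n}}=(1+o(1))\frac{(1+\delta)^2n}{12\theta}.
\]
The second group has power at most a constant times $m\ell^2$, which is negligible in comparison. Rescale $P$ to power $\rho$ and let $\delta\to0$.
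\end{IEEEproof}

\section{Mutual information of ill-conditioned channels}

When all $m$ modes are used, Lemma~\ref{lem:mix} also describes the mutual information before it saturates. For a lattice $L\subset\R^m$ and a standard Gaussian $z\in\R^m$, define
\[
\mathcal E(L)=\mathsf h(z)-\mathsf h(z\bmod L),\qquad
\mathcal E_m(v)=\inf_{\covol L=v}\mathcal E(L).
\]

\begin{thm}\label{thm:lattice}
Fix $m\ge2$, and let the input be $M$-PAM. Along any sequence of triples $(H,M,\rho)$ with $\rho h_m\to\infty$ and $h_m/h_1\to0$,
\[
I^\star=m\log M-\mathcal E_m(v)+o(1),\qquad
v=\Big(\frac{\rho}{m\sigma^2}\Big)^{m/2}(h_1\cdots h_m)^{1/2}.
\]
\end{thm}
\begin{IEEEproof}
Consider the observation $Ax+z$ with $A$ invertible, and put $L=A\Z^m$. Write $A^{-1}z=k+u$, where $k$ is the nearest integer vector. The observation is equivalent to $(x+k,u)$, and $\mathsf H(k|u)=\mathcal E(L)$. Therefore
\[
I(x;Ax+z)=\mathsf H(x+k\,|\,u)-\mathcal E(L).
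\]
The first term is at least $m\log M$. To bound it from above, note that $\E|k_i|\le\delta M$ with $\delta=2\|A^{-1}\|/M$. Consider the distribution on $\Z$ proportional to $\exp(-\mathrm{dist}(\cdot,[0,M-1])/(\sqrt\delta M))$. Its normalizing constant is at most $M(1+2\sqrt\delta)$, so the cross-entropy bound gives $\mathsf H(x_i+k_i)\le\log M+3\sqrt\delta$. Hence
\begin{equation}\label{eq:flat}
0\le I(x;Ax+z)-m\log M+\mathcal E(L)\le3m\sqrt\delta .
\end{equation}

In particular, $\mathcal E(L)$ is the limit of $\mathsf H(x|Ax+z)$ as $M\to\infty$. Data processing then gives $\mathcal E(GL)\le\mathcal E(L)$ when $\|G^{-1}\|\le1$. Also $\mathcal E(L)\le\mathcal E(tL)+m\log t$ for $t\ge1$, because adding noise does not decrease entropy on the torus $\R^m/L$. Combining the two, for every invertible $G$,
\begin{equation}\label{eq:lip}
\mathcal E(GL)\le\mathcal E(L)+m\log^+\|G^{-1}\| .
\end{equation}

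For the upper bound, add $\eps\rho/m$ to each $p_j$ of an optimal aligned precoder. Then $\delta\to0$ in \eqref{eq:flat}, and $\covol L\le(1+\eps)^{m/2}v$. Rescaling $L$ to covolume $v$ and using \eqref{eq:lip} gives $I^\star\le m\log M-\mathcal E_m(v)+m\eps/2+o(1)$.

For the lower bound, pass to a subsequence on which $v$ converges in $[0,\infty]$. We claim that some fixed $L_0$ of covolume one eventually satisfies $\mathcal E(v^{1/m}L_0)\le\mathcal E_m(v)+\eps$. For a finite positive limit this follows from \eqref{eq:lip}. If $v\to\infty$, then $\mathcal E(v^{1/m}L_0)\to0$ for any $L_0$. If $v\to0$, then $\mathsf h(z\bmod v^{1/m}L_0)-\log v\to0$ for any $L_0$ by Poisson summation, and $\log v$ is the largest possible value of this entropy. This proves the claim.

Apply Lemma~\ref{lem:mix} to $A=\diag(\sqrt{h_j\rho/m})/\sigma$. The feasible precoder $\sqrt{\rho/m}\,U_mG/(1+\eps)$ produces the lattice $v^{1/m}G'L_0/(1+\eps)$. By \eqref{eq:flat} and \eqref{eq:lip},
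\[
I^\star\ge m\log M-\mathcal E_m(v)-\eps-m\log\frac{1+\eps}{1-\eps}.
\]
Letting $\eps\to0$ completes the proof.
\end{IEEEproof}

\section{Fixed SNR regime}

We now fix $H$ and $\rho$ and let $m\to\infty$. The streams may have any non-Gaussian law with finite moments of all orders. Let $2r\ge4$ be the smallest even order, above two, at which this law has a nonzero cumulant, and call that cumulant $\kappa$. Such an order exists. Otherwise $s_1-s_2$ would have Gaussian moments and so be Gaussian, and Cram\'er's theorem would make $s_1$ Gaussian. For $M$-PAM, $r=2$ and $\kappa=-\frac65(M^2+1)/(M^2-1)$.

Let $C$ be the capacity with Gaussian inputs, and let $p_j^{\rm wf}$ be the waterfilling powers. In this section $n$ is the number of positive $p_j^{\rm wf}$. Put $\alpha_j=h_jp_j^{\rm wf}/(1+h_jp_j^{\rm wf})$ and, with $\xi_j$ i.i.d.\ standard Gaussian,
\begin{equation}\label{eq:Psi}
\Psi=\min\Big\{\E\Big(\sum_{j=1}^nq_j^2\xi_j^2\Big)^r:\ \sum_{j=1}^n\alpha_jq_j=1\Big\}.
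\end{equation}
The objective is strictly convex and coercive, so the minimizer $q$ is unique. With $W=\sum_jq_j^2\xi_j^2$, the Lagrange conditions read
\begin{equation}\label{eq:lagr}
q_j\,\E\{W^{r-1}\xi_j^2\}=\Psi\alpha_j ,
\end{equation}
so each $q_j$ is positive. Let $Q=\diag(q_j)$, $g=Q^{1/2}\xi$ and $\Gamma=\E\,g^{\otimes2r}$. For a probability measure $\mu$ on $\R^n$, write $T_\mu=\int b^{\otimes2r}d\mu(b)$.

The next lemma is an anisotropic form of the inequality of Sidel'nikov and Welch \cite{sidelnikov,welch}.

\begin{lem}\label{lem:design}
If $\mu$ has finite moments of order $2r$ and $\int bb^\T d\mu=\diag(\alpha_j)$, then
\begin{equation}\label{eq:welch}
\|T_\mu\|^2=\frac{(2r-1)!!}{\Psi}\Big(2\int(b^\T Qb)^rd\mu-1\Big)+\Big\|T_\mu-\frac\Gamma\Psi\Big\|^2\ge\frac{(2r-1)!!}{\Psi}.
\end{equation}
Equality is attained by such a measure on the ellipsoid $b^\T Qb=1$.
\end{lem}
\begin{IEEEproof}
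We have $\langle b^{\otimes2r},\Gamma\rangle=\E(b^\T g)^{2r}=(2r-1)!!\,(b^\T Qb)^r$. Since $g^\T Qg=W$, this also gives $\|\Gamma\|^2=(2r-1)!!\,\Psi$. Expanding the last square in \eqref{eq:welch} proves the identity. The inequality follows from Jensen's inequality, since $\int b^\T Qb\,d\mu=1$.

For equality, take the law of $g/\sqrt W$ after reweighting by $W^r/\Psi$. It lies on the ellipsoid and has $T_\mu=\Gamma/\Psi$. It has the required second moments by \eqref{eq:lagr}.
\end{IEEEproof}

For an aligned precoder, let $\mu_V$ be the empirical distribution of the $m$ rescaled rows
\[
b_i=\sqrt m\,\big(\sqrt{\alpha_1}V_{i1},\dots,\sqrt{\alpha_n}V_{in}\big)^\T .
\]
Its second moment matrix is $\diag(\alpha_j)$.

\begin{thm}\label{thm:design}
Fix $H$, $\rho$ and a non-Gaussian input law with finite moments of all orders. As $m\to\infty$,
\begin{equation}\label{eq:gap}
C-I^\star=(1+o(1))\,\frac{\kappa^2}{2^{r+1}\,r!\,\Psi}\;m^{2-2r}.
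\end{equation}
Every sequence of aligned precoders attaining \eqref{eq:gap} satisfies $p_j\to p_j^{\rm wf}$ and
\begin{equation}\label{eq:design}
\frac1m\sum_i(b_i^\T Qb_i-1)^2\to0,\qquad\frac1m\sum_ib_i^{\otimes2r}\to\frac\Gamma\Psi .
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $Y\in\R^n$ consist of the first $n$ entries of $y'$, each scaled to unit variance. Let $f$ be its density, let $\phi$ be the standard Gaussian density, and let $D=D(f\|\phi)$. Writing the output entropy as a Gaussian entropy minus a divergence gives
\begin{equation}\label{eq:split}
I(s;y)\le\frac12\sum_j\log(1+h_jp_j)-D ,
\end{equation}
with equality if $p_j=0$ for $j>n$.

\emph{Converse.} It suffices to consider sequences with $I(s;y)\to C$. By \eqref{eq:split} and the uniqueness of waterfilling, $D\le C-I(s;y)\to0$ and $p_j\to p_j^{\rm wf}$.

We can write $Y=\sum_ia_is_i$ plus Gaussian noise, with $\|a_i\|\le1$ and $\sum_i\|a_i\|^2\le n$. For $j\ge3$, the $j$-th cumulant tensor $\tau_j$ of $Y$ is the $j$-th cumulant of $s_1$ times $\sum_ia_i^{\otimes j}$. So each moment of $Y$ is bounded uniformly in $m$, and
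\begin{equation}\label{eq:tau}
\|\tau_{2r}\|=(1+o(1))\,|\kappa|\,m^{1-r}\|T_{\mu_V}\| .
\end{equation}
The inequality $x\log x-x+1\ge3(x-1)^2/(2x+4)$ and the Cauchy--Schwarz inequality give, for any polynomial $\psi$,
\begin{equation}\label{eq:pinsker}
(\E_f\psi-\E_\phi\psi)^2\le\tfrac23D\,\big(\E_f\psi^2+2\E_\phi\psi^2\big).
\end{equation}
In particular, all the moments of $Y$ converge to those of $\phi$.

Let $\mathrm{He}_j=(-1)^j\nabla^j\phi/\phi$ be the Hermite tensors, and put $\chi_j=\E\,\mathrm{He}_j(Y)$. By \eqref{eq:pinsker}, $\chi_j=O(\sqrt D)$ for each $j\ge1$. As formal power series in $u$,
\[
\sum_{j\ge3}\frac{\langle\tau_j,u^{\otimes j}\rangle}{j!}=\log\Big(1+\sum_{j\ge1}\frac{\langle\chi_j,u^{\otimes j}\rangle}{j!}\Big),
\]
so $\tau_{2r}=\chi_{2r}+O(D)$.

Now take $\psi=\langle\chi_{2r},\mathrm{He}_{2r}\rangle$ in \eqref{eq:pinsker}. Then $\E_f\psi=\|\chi_{2r}\|^2$ and $\E_\phi\psi=0$, while $\E_\phi\psi^2=(2r)!\,\|\chi_{2r}\|^2$ and $\E_f\psi^2=(1+o(1))\E_\phi\psi^2$. Hence $\|\tau_{2r}\|^2\le(2+o(1))(2r)!\,D$. With \eqref{eq:tau},
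\begin{equation}\label{eq:lower}
C-I(s;y)\ge(1-o(1))\,\frac{\kappa^2\|T_{\mu_V}\|^2}{2\,(2r)!}\,m^{2-2r}.
\end{equation}
Since $(2r)!=2^rr!\,(2r-1)!!$, Lemma~\ref{lem:design} gives the lower bound in \eqref{eq:gap}.

If this bound is attained, \eqref{eq:welch} gives $T_{\mu_V}\to\Gamma/\Psi$ and $\int(b^\T Qb)^rd\mu_V\to1$. As $r\ge2$ and $\int b^\T Qb\,d\mu_V=1$, this implies \eqref{eq:design}.

\emph{Achievability.} Fix $\eps>0$. Take a large sample from the extremal measure of Lemma~\ref{lem:design}, include the negative of each point, and apply a linear correction close to the identity. This gives a symmetric list of $\ell$ vectors whose empirical measure $\mu$ has second moment matrix $\diag(\alpha_j)$ and satisfies $\|T_\mu\|^2\le(2r-1)!!/\Psi+\eps$.

Let $k=\lfloor m/\ell\rfloor$. To form the rows of the first $n$ columns of $V$, repeat this list $k$ times, divide coordinate $j$ by $\sqrt{k\ell\alpha_j}$, and fill the remaining rows with zeros. These columns are orthonormal. Use the waterfilling powers, so that $C-I(s;y)=D$.

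Splitting the noise into $k$ equal parts writes $Y$ as a normalized sum of $k$ i.i.d.\ vectors. Each has identity covariance, an integrable characteristic function and finite moments. Its cumulants of orders $3,\dots,2r-1$ vanish, the odd ones by the symmetry of the list. Its cumulant of order $2r$ is $\tau=\kappa\ell^{1-r}T_\mu$.

The local Edgeworth expansion \cite[Thm.~19.2]{rao}, taken to order $\beta=8r+n+2$, gives uniformly in $u$
\[
f(u)=\phi(u)\Big(1+\sum_{j=2r-2}^{\beta-2}k^{-j/2}\pi_j(u)\Big)+o\big(k^{-(\beta-2)/2}\big)(1+\|u\|)^{-\beta}.
\]
Here the $\pi_j$ are fixed polynomials, and $\pi_{2r-2}=\langle\tau,\mathrm{He}_{2r}\rangle/(2r)!$.

As in \cite{bobkov}, we split $D=\int(f\log(f/\phi)-f+\phi)$ at $\|u\|^2=4r\log k$. Inside this ball, $f/\phi\to1$ uniformly and the remainder divided by $\phi$ is $o(k^{-2r})$. The ball therefore contributes
\[
\frac{1+o(1)}{2}\,k^{2-2r}\,\E_\phi\pi_{2r-2}^2=(1+o(1))\,\frac{\kappa^2\|T_\mu\|^2}{2\,(2r)!}\,m^{2-2r}.
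\]
The Gaussian noise keeps $f$ bounded. So outside the ball the integrand is at most a constant times $(1+\|u\|^2)f+\phi$, and by the expansion its integral is $o(k^{1-2r})$. Letting $\eps\to0$ proves \eqref{eq:gap}.
\end{IEEEproof}

\begin{rem}
Suppose that all the $\alpha_j$ equal $\alpha$. Then \eqref{eq:design} says that the $b_i$, together with their negatives, form asymptotically a spherical $2r$-design \cite{delsarte}. For PAM, \eqref{eq:gap} becomes
\[
C-I^\star\sim\frac{\kappa^2\alpha^4n^3}{16(n+2)\,m^2}.
\]
A Haar distributed $V$ has an asymptotically Gaussian $\mu_V$. By \eqref{eq:lower}, its gap is asymptotically at least $(1+2/n)^2$ times the optimal one.
\end{rem}

\section{Conclusion}

In the limits studied here, choosing the right singular vectors is a classical geometric problem. For large PAM constellations at high SNR it is a packing problem, and we have solved it explicitly for $1$, $2$, $3$, $8$ and $24$ active modes. There the power concentrates on as many streams as there are active modes. At a fixed SNR with many streams it is a design problem, and the power is spread over the streams.

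The problem remains open for general finite $m$ and $M$. We have also not determined whether $\gamma_{n,m}=\gamma_n$ in every dimension, or whether the factor $M^2/(M^2-1)$ in Theorem~\ref{thm:fixedM} can always be removed.

\begin{thebibliography}{99}

\bibitem{lozano} A. Lozano, A. M. Tulino, and S. Verd\'u, ``Optimum power allocation for parallel Gaussian channels with arbitrary input distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{perez} F. P\'erez-Cruz, M. R. D. Rodrigues, and S. Verd\'u, ``MIMO Gaussian channels with arbitrary inputs: Optimal precoding and power allocation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{payaro} M. Payar\'o and D. P. Palomar, ``On optimal precoding in linear vector Gaussian channels with arbitrary input distribution,'' arXiv:0904.4900, 2009.

\bibitem{xiao} C. Xiao, Y. R. Zheng, and Z. Ding, ``Globally optimal linear precoders for finite alphabet signals over complex vector Gaussian channels,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.

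\bibitem{mohammed} S. K. Mohammed, E. Viterbo, Y. Hong, and A. Chockalingam, ``Precoding by pairing subchannels to increase MIMO capacity with discrete input alphabets,'' arXiv:1002.4263, 2010.

\bibitem{liu} L. Liu, Y. Chi, S. Huang, and Z. Zhang, ``Random multiplexing,'' arXiv:2512.24087, 2025.

\bibitem{collin} L. Collin, O. Berder, P. Rostaing, and G. Burel, ``Optimal minimum distance-based precoder for MIMO spatial multiplexing systems,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.

\bibitem{bergman} S. Bergman and B. Ottersten, ``Lattice-based linear precoding for MIMO channels with transmitter CSI,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

\bibitem{kapetanovic} D. Kapetanovi\'c, H. V. Cheng, W. H. Mow, and F. Rusek, ``A lattice-theoretic characterization of optimal minimum-distance linear precoders,'' arXiv:1204.1933, 2012.

\bibitem{vaaler} J. D. Vaaler, ``A geometric inequality with applications to linear forms,'' \emph{Pacific J. Math.}, vol.~83, 1979.

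\bibitem{bombieri} E. Bombieri and J. Vaaler, ``On Siegel's lemma,'' \emph{Invent. Math.}, vol.~73, 1983.

\bibitem{schinzel} A. Schinzel, ``A property of polynomials with an application to Siegel's lemma,'' \emph{Monatsh. Math.}, vol.~137, 2002.

\bibitem{sloane} N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa, ``A note on projecting the cubic lattice,'' arXiv:1004.3072, 2010.

\bibitem{duan} L. Duan, B. Rimoldi, and R. Urbanke, ``Approaching the AWGN channel capacity without active shaping,'' in \emph{Proc. IEEE ISIT}, 1997.

\bibitem{bobkov} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem,'' \emph{Ann. Probab.}, vol.~41, 2013.

\bibitem{conway} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.

\bibitem{hales} T. C. Hales, ``A proof of the Kepler conjecture,'' \emph{Ann. of Math.}, vol.~162, 2005.

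\bibitem{viazovska} M. S. Viazovska, ``The sphere packing problem in dimension 8,'' \emph{Ann. of Math.}, vol.~185, 2017.

\bibitem{ckmrv} H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, ``The sphere packing problem in dimension 24,'' \emph{Ann. of Math.}, vol.~185, 2017.

\bibitem{howe} R. E. Howe and C. C. Moore, ``Asymptotic properties of unitary representations,'' \emph{J. Funct. Anal.}, vol.~32, 1979.

\bibitem{cohn} H. Cohn and N. Elkies, ``New upper bounds on sphere packings I,'' \emph{Ann. of Math.}, vol.~157, 2003.

\bibitem{sidelnikov} V. M. Sidel'nikov, ``New bounds for densest packing of spheres in $n$-dimensional Euclidean space,'' \emph{Math. USSR Sbornik}, vol.~24, 1974.

\bibitem{welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.

\bibitem{rao} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

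\bibitem{delsarte} P. Delsarte, J. M. Goethals, and J. J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol.~6, 1977.

\end{thebibliography}

\end{document}
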